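# Mixed Federated Learning for Every Weight: The Cost of Choosing the Mixture After Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed federated learning minimizes a weighted sum of a federated loss and a loss held by the server, with the weight fixed before training. We ask how many federated gradients the server needs in order to choose the weight afterwards. For smooth convex losses with exact gradients, we determine this number up to an absolute constant. Let $n=\sqrt{\beta D^2/\epsilon}$ be the optimal cost of training one model. If the server's loss is a ridge penalty, all weights together cost $\Theta(n\sqrt{\log n})$. The best earlier bound we know of for the ridge path is the square of this. If the server's loss is merely convex, the cost is $\Theta(n^2)$. One formula covers these cases, the intermediate ones and the strongly convex case. We also determine the cost of gradient noise, up to a constant for the ridge path and up to one logarithm in general. The lower bounds hold for all randomized algorithms.

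## 1 Introduction

In federated learning (FL), a server trains a model on data that stays with its clients. Augenstein et al. (2022) introduced *mixed FL*, in which the server adds a loss $f_{\rm c}$ of its own to the federated loss $f_{\rm f}$. With the relative weight made explicit, the objective is

$$f_w(x)=(1-w)f_{\rm f}(x)+w f_{\rm c}(x),\qquad w\in[0,1]. \tag{1}$$

Their analysis absorbs $w$ into the losses, and their experiments fix it at $0.5$ or $0.27$. In both of their use cases, however, the best $w$ may be unknown during training.

**Correcting distribution shift.** Here $w$ is the share of inference traffic that resembles the datacenter data. That share can vary across deployments and over time.

**Regularizing at the server.** Here $w$ is a regularization strength, which is normally chosen by comparing trained models.

The server can compute with $f_{\rm c}$ whenever it likes, whereas each gradient of $f_{\rm f}$ requires the clients. This suggests a question: *how many federated gradients must the server collect so that it can later minimize $f_w$, for any $w$, without contacting the clients again?*

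**Contributions**

- We give an algorithm, Weight Sweep, that outputs an $\epsilon$-optimal model for every weight. It chooses its weights adaptively, by a test that uses only the server's loss. [Section 2; Appendix B]
- We prove a matching lower bound for all randomized algorithms. In particular, the ridge path costs a factor $\Theta(\sqrt{\log(1/\epsilon)})$ more than its hardest point. [Section 4; Appendix C]
- We bound the cost of gradient noise, and we prove an upload lower bound that holds under unlimited client computation. [Section 4; Appendix C]
- We observe that for nonconvex losses, stationary points for all weights cost only a constant factor more than one. [Appendix A]

## 2 Algorithms

Let $\beta$ be a smoothness bound for both losses, and let $\mu_{\rm f},\mu_{\rm c}\in[0,\beta]$ be their convexity constants. Let $X=\{\|x\|\le D\}$ be a ball containing the minimizers, and let $\epsilon\le\beta D^2$ be the target error. Section 4.1 states the assumptions formally. Define

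$$n=\sqrt{\frac{\beta D^2}{\epsilon}},\qquad m_0=\mu_{\rm f}+\frac{\epsilon}{D^2},\qquad m_1=m_0+\mu_{\rm c},\qquad \rho=\frac{m_1}{m_0},\qquad N=1+\frac{n}{\sqrt\rho},$$

and let $m(w)=m_0+w\mu_{\rm c}$.

- **Weight Sweep** moves from $w=0$ to $w=1$. To test whether the current model $x$ serves an interval $[a,b]$, it trains briefly at $b$ and measures the change in $f_{\rm c}$. If the change is large, it splits the interval.
- **Solve** is a short run of the accelerated stochastic method of Lan (2012), with $f_{\rm c}$ handled exactly at the server.

> **Algorithm 1: Weight Sweep**
>
> 1. Set $x=0$. Repeat $\lceil N\rceil+1$ times: $x\leftarrow{\rm Solve}(0,x)$.
> 2. Let $J=\lfloor\log_2\rho\rfloor$, $B_0=[0,2^{-J}]$, and $B_j=[2^{j-1-J},2^{j-J}]$ for $1\le j\le J$.
> 3. For $j=0,\dots,J$: $x\leftarrow{\rm Cover}(B_j,x)$.
>
> ${\rm Cover}([a,b],x)$:
>
> 1. Let $y={\rm Solve}(b,x)$ and $G=\frac{b-a}{1-a}\,\big(f_{\rm c}(x)-f_{\rm c}(y)\big)$.
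> 2. If $G\le\epsilon/2$, record $\hat x(w)=x$ for $w\in[a,b]$ and return $y$.
> 3. Otherwise return ${\rm Cover}\big([\tfrac{a+b}2,b],\ {\rm Cover}([a,\tfrac{a+b}2],x)\big)$.

> **Algorithm 2: ${\rm Solve}(w,x)$**, where the $i$-th call overall uses $p=1/(8i^2)$
>
> 1. If $w=1$, return a minimizer of $f_{\rm c}$ in $X$.
> 2. Set $\tau=\Big\lceil 40\sqrt{\frac{\beta}{m(w)}}+2\cdot10^6\,\frac{\sigma^2\ln(2/p)}{m(w)\epsilon}\Big\rceil$ and $\eta=\frac{400}{m(w)\tau^2}$, where $\sigma$ is the noise level.
> 3. Set $\alpha_k=\eta k$, $A_k=\alpha_1+\dots+\alpha_k$, $\psi=\frac{w}{1-w}f_{\rm c}$ and $u_0=y_0=x$.
> 4. For $k=1,\dots,\tau$:
>    - Obtain a federated gradient $g_k$ at $r_k=(A_{k-1}y_{k-1}+\alpha_ku_{k-1})/A_k$.
>    - Set $u_k=\arg\min_{u\in X}\big\{\alpha_k(\langle g_k,u\rangle+\psi(u))+\frac12\|u-u_{k-1}\|^2\big\}$.
>    - Set $y_k=(A_{k-1}y_{k-1}+\alpha_ku_k)/A_k$.
> 5. Return $y_\tau$.

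## 3 Related Work

The bounds of Augenstein et al. (2022) concern one fixed weight, as do the communication lower bounds of Arjevani and Shamir (2015). Federated multi-objective methods such as that of Zhao et al. (2026) seek a single Pareto-stationary point.

The closest literature is on regularization paths. Giesen et al. (2012) show that a piecewise constant $\epsilon$-path needs $\Theta(\epsilon^{-1/2})$ pieces in the worst case. Related counts appear in Rote (1992), Mairal and Yu (2012) and Ndiaye et al. (2019). These results count models. They leave open how much gradient information different weights can share.

For the ridge path, Zhu and Liu (2021) prove that $O(\epsilon^{-1}\log(1/\epsilon))$ gradient steps, or $O(\epsilon^{-1/2})$ Newton steps, suffice. For smooth losses with a minimizer, we reduce the first count to its square root and show that it cannot be reduced further. We know of no earlier oracle lower bound for a path that exceeds both the number of models and the cost of one model.

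Additional structure permits faster methods. For least squares, all ridge weights share one Krylov space (Frommer and Maass, 1999), and the path can also be recovered by iterate averaging (Wu et al., 2020). Dong et al. (2025) exploit higher smoothness of the path. Our lower bound shows that such gains do not extend to all smooth convex losses.

Several of our tools are borrowed.

- The count of dyadic intervals follows Birman and Solomyak (1967).
- Lemma B.1 is a standard kind of guarantee (Lan, 2012; Liu et al., 2023), which we prove for completeness.
- Smoothed maxima of hidden linear functions come from Nemirovski and Yudin (1983) and Guzmán and Nemirovski (2015).
- Random hidden directions are used as in Woodworth and Srebro (2016), and a norm term handles distant queries as in Diakonikolas and Guzmán (2020).
- The information argument follows Raginsky and Rakhlin (2011).

What is new in the lower bound is the placement of many hard problems along one coordinate. They are spaced to match the upper bound, and each query advances at most one of them.

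## 4 Convergence

### 4.1 Preliminaries

A function is $\mu$-convex if it remains convex after subtracting $\frac\mu2\|x\|^2$. It is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

**Assumption 4.1.** Both losses are $\beta$-smooth, $f_{\rm f}$ is $\mu_{\rm f}$-convex, and $f_{\rm c}$ is $\mu_{\rm c}$-convex. For each $w\in[0,1]$, $f_w$ has a global minimizer $x_w\in X$.

For the ridge penalty $f_{\rm c}=\frac\beta2\|x\|^2$, the last condition only requires a minimizer of $f_{\rm f}$ in $X$.

**Assumption 4.2.** A query at $x$ returns $\nabla f_{\rm f}(x)+\xi$. Conditionally on the past, $\mathbb E\,\xi=0$ and $\mathbb E\exp(\|\xi\|^2/\sigma^2)\le e$. The case $\sigma=0$ means $\xi=0$.

**Definition 4.3.** An *all-weights algorithm* knows $f_{\rm c}$ and the parameters. It makes adaptive, possibly randomized queries at arbitrary points, and then outputs a map $w\mapsto\hat x(w)$. It *succeeds* if

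$$f_w(\hat x(w))-\min f_w\le\epsilon\quad\text{for all }w\in[0,1].$$

Let $T^*$ be the least query budget that permits success with probability at least $3/4$, on every instance in every dimension.

In Weight Sweep, a query is one round in which a cohort returns its average gradient. For methods with local steps, each local gradient evaluation counts as a query.

### 4.2 Bounds

Theorems A.1 and A.2 show that, when $m_0/\beta$ is below an absolute constant,

$$n\sqrt{\frac{\beta}{m_1}\log(e\rho)}+\frac{\sigma^2}{m_0\epsilon}N\ \lesssim\ T^*\ \lesssim\ n\sqrt{\frac{\beta}{m_1}\log(e\rho)}+\frac{\sigma^2}{m_0\epsilon}N\log(eN). \tag{2}$$

All hidden constants in this paper are absolute. The quantity under the square root has the order of $\int_0^1\beta/m(w)\,dw$, the condition number averaged over the weights.

**Table 1.** Order of the optimal number of exact gradients. The one-weight column is classical and refers to the hardest weight. The last column is the factor $N$ that multiplies the one-weight noise term $\sigma^2/(m_0\epsilon)$ in (2). Row 4 assumes $\epsilon\le\mu D^2$. Row 5 measures the squared gradient norm, and $F$ bounds both initial gaps.

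| $f_{\rm f}$ | $f_{\rm c}$ | One weight | All weights | $N$ |
|---|---|---|---|---|
| convex | ridge | $n$ | $n\sqrt{\log n}$ | $1$ |
| convex | $\beta/\mu_{\rm c}=\kappa\le n^2$ | $n$ | $n\sqrt{\kappa\log(en^2/\kappa)}$ | $\sqrt\kappa$ |
| convex | convex | $n$ | $n^2$ | $n$ |
| $\mu$-convex | $\mu$-convex | $\sqrt{\beta/\mu}\,\log(e\mu D^2/\epsilon)$ | $n\sqrt{\beta/\mu}$ | $n$ |
| nonconvex | nonconvex | $\beta F/\epsilon$ | $\beta F/\epsilon$ | not studied |

The bounds have four consequences.

**A ridge weight is cheap to postpone.** For a convex federated loss and a ridge penalty, $T^*\asymp n\sqrt{\log n}+\sigma^2D^2/\epsilon^2$. The noise term is that of a single model. The factor $\sqrt{\log n}$ is unavoidable, although it is absent for quadratic losses.

**The weight of an ill-conditioned central loss is expensive to postpone.** If $f_{\rm c}$ is merely convex, the worst-case cost is that of $n$ separate accelerated runs. This holds even when $f_{\rm c}$ is a known quadratic.

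**Strong convexity does not give a linear rate.** The cost grows as $\epsilon^{-1/2}$, and the factor $\sqrt{\beta/\mu}$ cannot be shared among the weights.

**Local computation cannot remove the dependence on $n$.** Clients with unlimited computation can solve one ridge problem and upload one model. To serve all weights they must upload $\Omega(n)$ bits per parameter (Theorem A.3), while Weight Sweep stores $O(n)$ models.

## 5 Conclusion

We have determined how many exact federated gradients are needed to defer the choice of mixing weight. The answer separates the two uses of mixed FL. A well-conditioned regularizer can be tuned afterwards at little extra cost, while an ill-conditioned datacenter loss can square the cost.

The results have limits. They are worst-case statements in high dimension, and we report no experiments. The noise bounds assume light tails and differ by a factor $\log(eN)$. Server computation is treated as free. We have not determined the exact trade-off between rounds and local steps, or treated mixtures of more than two losses.

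## Appendix A: Convergence Theorems

### A.1 Convex Cases

The next three theorems are under Assumptions 4.1 and 4.2.

**Theorem A.1.** With probability at least $3/4$, Weight Sweep succeeds, records $O(n)$ models, and makes

$$O\left(n\sqrt{\frac\beta{m_1}\log(e\rho)}+\frac{\sigma^2}{m_0\epsilon}N\log(eN)\right)$$

queries. Stopping it at this budget gives the upper bound in (2). For $\sigma=0$ the guarantee is deterministic.

**Theorem A.2.** There is an absolute constant $c>0$ such that, if $m_0\le c\beta$, then

$$T^*=\Omega\left(n\sqrt{\frac\beta{m_1}\log(e\rho)}+\frac{\sigma^2}{m_0\epsilon}N\right).$$

The hard instances have a diagonal quadratic $f_{\rm c}$, which equals $\frac\beta2\|x\|^2$ when $\mu_{\rm c}=\beta$.

**Theorem A.3.** Let $m_0\le c\beta$, and let the dimension be $d+1$ with $d\ge n$. Suppose the clients know $f_{\rm f}$ completely and may compute and send anything. If the server's output succeeds with probability at least $3/4$ on every instance, then the clients send $\Omega(nd)$ bits in the worst case.

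Theorem A.1 is proved in Appendix B, and Theorems A.2 and A.3 in Appendix C.

### A.2 Non-Convex Case

**Theorem A.4.** Let both losses be $\beta$-smooth and within $F$ of their infima at the origin, and let $\sigma=0$. Then $16\beta F/\epsilon+2$ queries suffice to obtain $\|\nabla f_w(\hat x(w))\|^2\le\epsilon$ for all $w\in[0,1]$.

*Proof.* Shift both losses to have infimum zero. Let $\Psi=f_{\rm f}+\lambda f_{\rm c}$, and start at $x=0$, $\lambda=1$.

After querying $x$, the server knows $\nabla\Psi(x)$ for every $\lambda$. It lowers $\lambda$ continuously for as long as $\|\nabla\Psi(x)\|^2\le\epsilon$, recording $x$ for each weight $\lambda/(1+\lambda)$ it passes. It stops once $\lambda=0$ is recorded. Otherwise $\|\nabla\Psi(x)\|^2\ge\epsilon$ at the current $\lambda$, and a gradient step of size $1/(2\beta)$ lowers $\Psi(x)$ by at least $\epsilon/(4\beta)$. The server takes this step and repeats.

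The value $\Psi(x)$ starts at most $2F$, stays nonnegative, and does not increase when $\lambda$ falls. So there are at most $8\beta F/\epsilon$ steps. This covers $w\le1/2$. Exchanging the roles of the losses covers the rest. ∎

A single weight already requires $\Omega(\beta F/\epsilon)$ queries, even for randomized algorithms (Carmon et al., 2020).

## Appendix B: Convergence Proof for Weight Sweep

### B.1 Additional Definitions and Lemmas

Extend (1) to all real $w$. For $x\in X$ define

$$V(w)=\min_{u\in X}f_w(u),\qquad e_w(x)=f_w(x)-V(w)\ge0.$$

For $w\in[0,1]$, $e_w(x)$ is the suboptimality of $x$. As a minimum of affine functions, $V$ is concave. Hence $w\mapsto e_w(x)$ is convex, and $\nu=-V''$ is a nonnegative measure.

The slopes of $V$ lie in the range of $f_{\rm c}-f_{\rm f}$ on $X$. Each loss has a global minimizer in $X$, so it varies by at most $2\beta D^2$ there. Therefore

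$$\nu(\mathbb R)\le4\beta D^2. \tag{3}$$

Since $f_w(x)$ is affine in $w$, for every $\delta>0$ we have

$$e_{w-\delta}(x)+e_{w+\delta}(x)-2e_w(x)=2V(w)-V(w-\delta)-V(w+\delta)\le\delta\,\nu\big((w-\delta,w+\delta)\big). \tag{4}$$

We also use $m_1\le3\beta$ and $\rho\le1+n^2\le2n^2$. The latter gives $N\le3n/\sqrt\rho$.

**Lemma B.1 (One call).** Let $x\in X$ and $w\in[0,1]$. With probability at least $1-p$, the output $y\in X$ of ${\rm Solve}(w,x)$ satisfies

$$e_w(y)\le\frac{(1-w)m(w)\|x-x_w\|^2+\epsilon}{200}\le\frac{e_w(x)}{100}+\frac\epsilon{40}. \tag{5}$$

*Proof.* The case $w=1$ is immediate, so let $w<1$. The function $f_w$ is $((1-w)\mu_{\rm f}+w\mu_{\rm c})$-convex, and $\|x-x_w\|\le2D$. Thus $(1-w)m(w)\|x-x_w\|^2\le2e_w(x)+4\epsilon$, which gives the second inequality.

For the first, let $\Phi=f_{\rm f}+\psi$, and let $\ell\le f_{\rm f}$ be the linearization of $f_{\rm f}$ at $r_k$. Since $\eta\le1/(4\beta)$, we have $\beta\alpha_k^2/A_k\le1/2$. Smoothness and convexity give

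$$A_k\Phi(y_k)\le A_{k-1}\Phi(y_{k-1})+\alpha_k(\ell+\psi)(u_k)+\tfrac14\|u_k-u_{k-1}\|^2.$$

The problem defining $u_k$ is 1-convex, so

$$\alpha_k(\ell+\psi)(u_k)+\tfrac12\|u_k-u_{k-1}\|^2+\tfrac12\|u_k-x_w\|^2\le\alpha_k\Phi(x_w)+\alpha_k\langle\xi_k,x_w-u_k\rangle+\tfrac12\|u_{k-1}-x_w\|^2.$$

Put $E_k=A_k(\Phi(y_k)-\Phi(x_w))+\frac12\|u_k-x_w\|^2$. Adding the two inequalities and applying Young's inequality,

$$E_k\le E_{k-1}+\alpha_k\langle\xi_k,x_w-u_{k-1}\rangle+\alpha_k^2\|\xi_k\|^2.$$

Let $\bar E=\max_{0\le k\le\tau}E_k$ and $Q=\sigma^2\sum_{k\le\tau}\alpha_k^2$. We bound the noise terms, which vanish if $\sigma=0$.

Assumption 4.2 implies $\mathbb E\exp\langle\xi,v\rangle\le\exp(\sigma^2\|v\|^2)$. For $\sigma\|v\|\le1$, this follows from $e^t\le t+e^{t^2}$ and Jensen's inequality. Otherwise it follows from $2\langle\xi,v\rangle\le\sigma^2\|v\|^2+\|\xi\|^2/\sigma^2$.

Apply this with $v=\alpha_i(x_w-u_{i-1})/(4Q)$, and use the maximal inequality for nonnegative supermartingales. With probability at least $1-p/2$, for all $k\le\tau$,

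$$\sum_{i\le k}\alpha_i\langle\xi_i,x_w-u_{i-1}\rangle\le\frac{\sigma^2}{4Q}\sum_{i\le k}\alpha_i^2\|x_w-u_{i-1}\|^2+4Q\ln\frac2p\le\frac{\bar E}2+4Q\ln\frac2p.$$

By the inequalities of Jensen and Markov, $\sum_k\alpha_k^2\|\xi_k\|^2\le Q(1+\ln(2/p))$ with probability at least $1-p/2$. On both events,

$$\bar E\le\|x-x_w\|^2+12Q\ln(2/p).$$

Since $A_\tau\ge\eta\tau^2/2$ and $Q\le\sigma^2\eta^2\tau^3$,

$$\Phi(y_\tau)-\Phi(x_w)\le\frac{m(w)\|x-x_w\|^2}{200}+\frac{9600\,\sigma^2\ln(2/p)}{m(w)\tau}.$$

The last term is at most $\epsilon/200$. Multiplying by $1-w$ proves (5). ∎

Call an interval $[a,b]$ of length $\delta$ *heavy* if $\delta\,\nu\big((a-\delta,b+\delta)\big)>\epsilon/10$.

**Lemma B.2 (The server's test).** Consider ${\rm Cover}([a,b],x)$. Suppose that $e_a(x)\le\epsilon/20$ and that $y={\rm Solve}(b,x)$ satisfies (5).

1. If $G\le\epsilon/2$, then $e_w(x)\le\epsilon$ for all $w\in[a,b]$, and $e_b(y)\le\epsilon/20$.
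2. If $G>\epsilon/2$, then $[a,b]$ is heavy.

*Proof.* The identity $f_b=\frac{1-b}{1-a}f_a+\frac{b-a}{1-a}f_{\rm c}$ gives

$$G=e_b(x)-e_b(y)+\frac{1-b}{1-a}\big(e_a(y)-e_a(x)\big). \tag{6}$$

If $G\le\epsilon/2$, then (5) and (6) give

$$e_b(x)\le\frac\epsilon2+\frac{e_b(x)}{100}+\frac\epsilon{40}+\frac\epsilon{20},$$

so $e_b(x)\le\epsilon$. Convexity in $w$ extends this bound to $[a,b]$, and (5) gives $e_b(y)\le\epsilon/20$.

Now suppose $[a,b]$ is not heavy. Then (4) at $w=a$ gives $e_b(x)\le\epsilon/5$, so $e_b(y)\le\epsilon/20$ by (5). Next, (4) at $w=b$ gives $e_a(y)\le\epsilon/5$. By (6), $G\le2\epsilon/5$. ∎

### B.2 Proof of Theorem A.1

Since $\sum_i1/(8i^2)<1/4$, all calls satisfy (5) with probability at least $3/4$. We work on this event.

**Correctness.** The first call gives $e_0\le m_0D^2/100$. After $k$ calls,

$$e_0\le100^{-k}m_0D^2+\epsilon/39.$$

Since $m_0D^2/\epsilon=n^2m_1/(\rho\beta)\le3N^2$, Step 1 ends with $e_0(x)\le\epsilon/20$.

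By Lemma B.2, every call of Cover then starts with $e_a(x)\le\epsilon/20$, and every recorded model is $\epsilon$-optimal on its interval. By (3), short enough intervals are not heavy, so the recursion terminates.

**Number of calls.** Let $B_j^+$ be the open interval obtained by extending $B_j$ by half its length on each side, and put $\nu_j=\nu(B_j^+)$. A point lies in at most four of these intervals, so

$$\sum_j\nu_j\le16\beta D^2.$$

At depth $l\ge1$, the block $B_j$ has $2^l$ dyadic subintervals. Their open triples lie in $B_j^+$ and cover each point at most three times. Hence at most $\min\{2^l,2^{-l}Y_j\}$ of them are heavy, where $Y_j=30|B_j|\nu_j/\epsilon$. The sum of this over $l$ is at most $4\sqrt{Y_j}$.

Only heavy intervals are split, and $|B_j|\le2^{j+1}/\rho$. So the number of calls in block $j$ is

$$N_j=O\left(1+\sqrt{\frac{2^j\nu_j}{\rho\epsilon}}\right)=O(2^{j/2}N).$$

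In particular, $O(\sqrt\rho\,N)=O(n)$ models are recorded.

**Number of queries.** We have $m(w)\ge m_0\max\{1,w\rho\}$, so $m(w)\ge2^{j-1}m_0$ on $B_j$. Including Step 1, the noise-free parts of $\tau$ sum to a constant times

$$N\sqrt{\frac\beta{m_0}}+\sum_{j=0}^JN_j\sqrt{\frac{\beta}{2^jm_0}}\ \lesssim\ n\sqrt{\frac\beta{m_1}}+\sqrt{\frac{\beta}{m_1\epsilon}}\sum_{j=0}^J\sqrt{\nu_j}\ \lesssim\ n\sqrt{\frac{\beta(J+1)}{m_1}}.$$

The last step is the Cauchy–Schwarz inequality.

A call in block $j$ has overall index $O(2^{j/2}N)$, so $\ln(2/p)=O(j+\log(eN))$. The noise parts of $\tau$ therefore sum to a constant times

$$\sum_{j\ge0}2^{j/2}N\,\frac{\sigma^2\,(j+\log(eN))}{2^jm_0\epsilon}\ \lesssim\ \frac{\sigma^2}{m_0\epsilon}N\log(eN).\qquad∎$$

## Appendix C: Proofs of the Lower Bounds

### C.1 Construction and Lemmas

Write $x=(t,z)\in\mathbb R\times\mathbb R^d$. As the weight changes, the optimal $t$ passes through a sequence of windows. Each window contains its own hard problem in $z$.

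Put $L=\beta/2$ and $\Delta=16\epsilon$. Take $c\le2^{-19}$. The hypothesis $m_0\le c\beta$ implies $n^2\ge1/c$, so we may assume that $n$ exceeds any required absolute constant.

**Windows.** Fix an integer $H\ge1$ and $0<\theta\le2^{-9}$. Divide $[D/4,D/2]$ into $H$ equal segments, numbered $j=1,\dots,H$ from the left. Let $q$ be the $C^1$ function that vanishes on $[D/2,\infty)$, is affine on $(-\infty,D/4]$, and has

$$q''=4H\beta\theta2^{-j}\quad\text{on segment }j.$$

It is convex and nonincreasing, and $|q'|\le2\theta2^{-j}\beta D$ on segment $j$.

Inside segment $j$, place disjoint open intervals of half-width $\sqrt{2\Delta/q''}$, called *windows*. We use as many as fit, namely

$$\left\lfloor n\sqrt{\theta2^{-j}/(512H)}\right\rfloor. \tag{7}$$

Index all windows by $k$. Let $t_k$ be the center of window $W_k$, and let $\ell_k$ be the tangent to $q$ at $t_k$, with slope $-s_k$. By convexity,

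$$W_k=\{t:q(t)<\ell_k(t)+\Delta\}. \tag{8}$$

**Pieces.** For a window $k$ in segment $j$, put

$$M_k=16m_0+16\theta2^{-j}\mu_{\rm c},$$

so that $\Delta/D^2\le M_k\le L/16$. Choose an integer $1\le P_k\le\frac14\sqrt{L/M_k}$, and set $\gamma_k=\sqrt{4M_k\Delta P_k}$. Then

$$\frac{\gamma_k^2}L\le\frac\Delta{4P_k},\qquad\frac{\Delta^2P_k}{\gamma_k^2}=\frac\Delta{4M_k}\le\frac{D^2}4. \tag{9}$$

Let $(v_{k,i})$, with $1\le i\le P_k$, be a uniformly random orthonormal family in $\mathbb R^d$. Define the *pieces*

$$\phi_{k,i}(t,z)=\ell_k(t)+\gamma_k\langle v_{k,i},z\rangle+\Delta\Big(1-\frac i{2P_k}\Big).$$

**Losses.** Let $Z=\max_k\Delta\sqrt{P_k}/\gamma_k\le D/2$ and $\Gamma=2\max_k\gamma_k$. Set

$$h(t,z)=\max\Big\{q(t)+\Gamma(\|z\|-Z)_+,\ \max_{k,i}\phi_{k,i}(t,z)\Big\},$$

$$f_{\rm f}(x)=\min_y\Big\{h(y)+\frac L2\|x-y\|^2\Big\}+\frac{\mu_{\rm f}}2\big((t-D/2)^2+\|z\|^2\big),\qquad f_{\rm c}(x)=\frac\beta2t^2+\frac{\mu_{\rm c}}2\|z\|^2.$$

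The function $h$ is convex, $\Gamma$-Lipschitz in $z$, and $\beta D$-Lipschitz in $t$. The first term of $f_{\rm f}$ is its Moreau envelope, which is convex and $L$-smooth. The gradient of the envelope is $L(x-y)\in\partial h(y)$, where $y$ is the minimizer, called the *proximal point*.

**Lemma C.1 (Validity).** These losses satisfy Assumption 4.1.

*Proof.* Only the location of the minimizers needs proof, and only for $w<1$. Minimizing $f_w$ is a joint minimization over $x$ and $y=(t',z')$.

Given such a pair, define a set $C$ as follows. If $t'\in W_k$, let

$$C=\Big\{-\sum_ic_iv_{k,i}:0\le c_i\le\Delta/\gamma_k\Big\}.$$

If $t'$ lies in no window, let $C=\{0\}$. Project both $x$ and $y$ onto $[0,D/2]\times C$, which is contained in $X$.

The projection is nonexpansive, acts separately on $t$ and $z$, and fixes $(0,0)$ and $(D/2,0)$. So no quadratic term increases.

Nor does $h(y)$ increase. After projection the norm term vanishes, and $q$ has not increased. By (8), pieces of windows not containing $t'$ lie below $q$. A piece of the window containing $t'$ either has not increased or now has $\gamma_k\langle v_{k,i},z'\rangle=-\Delta$, in which case it lies below $q$.

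Thus the joint infimum equals the infimum over the compact set $X\times X$, where it is attained. ∎

**Lemma C.2 (Every hidden vector is needed).** For each window $k$ there is a weight $w_k\le1/2$, independent of the vectors $v_{k,i}$, with the following property. Every $\epsilon$-optimal point $(t,z)$ of $f_{w_k}$ satisfies

$$\|z\|\le Z+\Delta/\Gamma\qquad\text{and}\qquad\gamma_k\langle v_{k,i},z\rangle\le-\Delta/8\quad\text{for all }i\le P_k.$$

*Proof.* Let $j$ be the segment of $k$. Put $\bar t=t_k-s_k/L\ge D/8$ and

$$\lambda=\frac{s_k+\mu_{\rm f}(D/2-\bar t)}{\beta\bar t}\le16\theta2^{-j}+\frac{3\mu_{\rm f}}\beta\le1.$$

Let $w_k=\lambda/(1+\lambda)$ and $\Phi=f_{\rm f}+\lambda f_{\rm c}=(1+\lambda)f_{w_k}$. Note that $\mu_{\rm f}+\lambda\mu_{\rm c}\le M_k$.

The convex function

$$(t,t')\mapsto\ell_k(t')+\frac L2(t-t')^2+\frac{\mu_{\rm f}}2(t-D/2)^2+\frac{\lambda\beta}2t^2$$

is stationary at $(\bar t,t_k)$. Call its minimum value $\Phi_0$.

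For $z^*=-(\Delta/\gamma_k)\sum_iv_{k,i}$, (8) gives $h(t_k,z^*)=\ell_k(t_k)$. Taking $x=(\bar t,z^*)$ and $y=(t_k,z^*)$, and using (9),

$$\min\Phi\le\Phi_0+\tfrac12M_k\|z^*\|^2=\Phi_0+\Delta/8.$$

An $\epsilon$-optimal point of $f_{w_k}$ therefore has $\Phi(t,z)\le\Phi_0+\Delta/4$.

On the other hand, $h\ge\phi_{k,i}$ and (9) give

$$\Phi(t,z)\ge\Phi_0+\frac\Delta2+\gamma_k\langle v_{k,i},z\rangle-\frac{\gamma_k^2}{2L}\ge\Phi_0+\frac{3\Delta}8+\gamma_k\langle v_{k,i},z\rangle.$$

Similarly, $h(t',z')\ge\ell_k(t')+\Gamma(\|z'\|-Z)$ gives

$$\Phi(t,z)\ge\Phi_0+\Gamma(\|z\|-Z)-\frac{\Gamma^2}{2L}\ge\Phi_0+\Gamma(\|z\|-Z)-\frac\Delta2.$$

Both claims follow. ∎

**A simulated oracle.** The oracle keeps a set $\mathcal R$ of revealed pieces, initially empty. Let $h_{\mathcal R}$ be $h$ with the unrevealed pieces deleted.

On a query $x$, the oracle computes the proximal point for $h_{\mathcal R}$. If the $t$-coordinate of that point lies in a window with unrevealed pieces, it reveals the one with the smallest index $i$. Call the resulting set $\mathcal R'$. The oracle then answers as though $h$ were $h_{\mathcal R'}$.

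Put $R=2Z+2\Delta/\Gamma+\Gamma/L$.

**Lemma C.3 (One piece per query).** The simulated answer at $x=(t,z)$ equals $\nabla f_{\rm f}(x)$ if either $\|z\|>R$ or

$$\gamma_k|\langle v_{k,i},z\rangle|<\frac{\Delta}{8P_k}\quad\text{for all }(k,i)\notin\mathcal R. \tag{10}$$

*Proof.* Let $y=(t',z')$ be the proximal point for $h_{\mathcal R'}$. Since $h\ge h_{\mathcal R'}$, it suffices to show that $h(y)=h_{\mathcal R'}(y)$, because then $y$ is also the proximal point for $h$.

If $\|z\|>R$, then $\|z'\|>2Z+2\Delta/\Gamma$. Every piece at $y$ is then at most

$$q(t')+\Delta+\tfrac\Gamma2\|z'\|\le q(t')+\Gamma(\|z'\|-Z)\le h_{\mathcal R'}(y).$$

Now assume (10). Optimality of $y$ gives

$$L(z-z')=\omega_0z'+\sum_{(k,i)\in\mathcal R'}\omega_{k,i}\gamma_kv_{k,i}$$

for some $\omega_0\ge0$ and $\omega_{k,i}\in[0,1]$. Solving for $z'$ and using (9) and (10), we obtain

$$-\frac{3\Delta}{8P_k}\le\gamma_k\langle v_{k,i},z'\rangle\le\frac\Delta{8P_k}\quad\text{for all }(k,i)\notin\mathcal R.$$

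This has two consequences at $y$.

- (a) By (8), a piece $(k,i)\notin\mathcal R$ is strictly below $q(t')$ unless $t'\in W_k$.
- (b) In each window, the first piece outside $\mathcal R$ is at least as large as all later ones, because consecutive offsets differ by $\Delta/(2P_k)$.

If nothing was revealed, then $t'$ lies in no window with unrevealed pieces, and (a) finishes the proof.

Suppose instead that a piece of window $k$ was revealed. We claim that $t'\in W_k$. Otherwise that piece is strictly inactive at $y$, by (a). Then $y$ is a local, hence global, minimizer of the proximal problem for $h_{\mathcal R}$. But the $t$-coordinate of that minimizer lies in $W_k$, a contradiction.

So (b) handles the unrevealed pieces of window $k$, and (a) handles all other windows. ∎

**Lemma C.4 (Information needed).** Suppose $H=1$ and all $P_k=1$, and let $N'$ be the number of windows. If an output succeeds with probability at least $3/4$, then its mutual information $\mathcal I$ with the hidden vectors satisfies

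$$\mathcal I+\ln2\ge N'(d-N')/384.$$

*Proof.* All $\gamma_k$ equal one number $\gamma$, and $Z+\Delta/\Gamma=3\Delta/(2\gamma)$. Let $z_k$ be the $z$-part of $\hat x(w_k)$. By Lemma C.2, success requires $z_k\ne0$ and

$$\langle v_{k,1},z_k/\|z_k\|\rangle\le-1/12\quad\text{for every }k.$$

Given the preceding vectors, $v_{k,1}$ is uniform on the unit sphere of a space of dimension at least $d-N'$. For $v$ uniform on the unit sphere of $\mathbb R^m$ and $\|u\|\le1$, we have $\Pr(\langle v,u\rangle\ge a)\le e^{-ma^2/2}$ (Ball, 1997). So any *fixed* output succeeds with probability at most

$$\pi=\exp\big(-N'(d-N')/288\big).$$

Apply the data processing inequality to the success indicator, under the joint law and under the product of the marginals. This gives $\mathcal I\ge\frac34\ln(1/\pi)-\ln2$. ∎

### C.2 Proof of Theorem A.2

We prove the two terms separately. The larger of them is at least half their sum.

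**First term.** Use exact gradients, which Assumption 4.2 permits for every $\sigma$. Take

$$\theta=2^{-9},\qquad H=1+\left\lfloor\tfrac12\log_2\rho\right\rfloor,\qquad P_k=\left\lfloor\tfrac14\sqrt{L/M_k}\right\rfloor.$$

Since $2^H\le2\sqrt\rho\le3n$ and $n$ is large, the count (7) is positive and is $\Omega(n\sqrt{2^{-j}/H})$ for every $j\le H$. Also $m_0\le m_1/\sqrt\rho\le2^{1-H}m_1$. Hence in segment $j$ we have $M_k=O(2^{-j}m_1)$ and $P_k=\Omega(\sqrt{2^j\beta/m_1})$. The total number of pieces is

$$P=\sum_kP_k\ \gtrsim\ \sum_{j=1}^Hn\sqrt{\frac{2^{-j}}H}\sqrt{\frac{2^j\beta}{m_1}}=n\sqrt{\frac{H\beta}{m_1}}\ \gtrsim\ n\sqrt{\frac\beta{m_1}\log(e\rho)}.$$

Run any algorithm with fewer than $P$ queries against the simulated oracle. The oracle's choice of which piece to reveal depends only on the algorithm's random seed and the vectors revealed so far. Conditionally on these, each unrevealed vector is therefore uniform on the unit sphere orthogonal to the revealed ones.

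The numbers $P$, $R$, $\gamma_k$ and $P_k$ do not depend on $d$. So, with probability tending to 1 as $d\to\infty$, every query and every output $\hat x(w_k)$ either has $\|z\|>R$ or satisfies (10) for the current $\mathcal R$.

On this event, Lemma C.3 shows that the simulated run coincides with the true run. Some piece $(k,i)$ is still unrevealed at the end, so $\hat x(w_k)$ violates one of the conditions of Lemma C.2. The success probability, averaged over the hidden vectors, thus tends to zero. Hence $T^*\ge P$.

**Second term.** Let $\sigma>0$. Take $H=1$, $P_k=1$ and

$$\theta=\max\{2^{-9}/\rho,\ 2^{10}/n^2\}\le2^{-9}.$$

By (7), there are $N'=\Omega(N)$ windows, and $N'\ge1$. Moreover $\theta\mu_{\rm c}=O(m_0)$, so $M_k=O(m_0)$ and $\Gamma^2=O(m_0\epsilon)$.

Use independent Gaussian noise, with variance $\sigma^2/4$ in the $t$-coordinate and $\sigma^2/(4d)$ in each $z$-coordinate. This satisfies Assumption 4.2, since

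$$\mathbb E\exp(\|\xi\|^2/\sigma^2)=\sqrt2\,\Big(1-\frac1{2d}\Big)^{-d/2}\le2.$$

After subtracting the known gradient of the quadratic term, an answer is a subgradient of $h$ plus noise. Given the past and the hidden vectors, its relative entropy from pure noise is at most $2(\beta^2D^2+d\Gamma^2)/\sigma^2$. This bounds the conditional mutual information of one answer. By the chain rule, $T$ queries give

$$\mathcal I\le2T(\beta^2D^2+d\Gamma^2)/\sigma^2.$$

Combine this with Lemma C.4, divide by $d$, and let $d\to\infty$. We obtain

$$T^*\ge\frac{N'\sigma^2}{768\,\Gamma^2}=\Omega\left(\frac{\sigma^2N}{m_0\epsilon}\right).\qquad∎$$

### C.3 Proof of Theorem A.3

Take $H=1$, $P_k=1$ and $\theta=2^{-9}$. By (7), there are $N'=\Omega(n)$ windows, and $N'\le n/2\le d/2$.

The server's output depends on the hidden vectors only through the clients' messages. If these total at most $B$ bits, then $\mathcal I=O(B+1)$. Lemma C.4 gives $B=\Omega(nd)$. ∎
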